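# The Complexity of Computing the MVE-Estimator Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Volume Ellipsoid estimator (MVE) is the smallest ellipsoid covering $h$ of $N$ observations. Bernholt and Fischer proved that the related Minimum Covariance Determinant problem (MCD) is NP-complete if the dimension varies, and remarked that the same holds for MVE.

We show that, for rational data of varying dimension with repetitions allowed, the exact decision version of MVE is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. This is nondeterministic polynomial time with exact arithmetic at unit cost. The remark is therefore equivalent to $\mathrm{PosSLP}\in\mathrm{NP}$, and a proof of it would yield superpolynomial circuit lower bounds. PosSLP-hardness persists for a single outlier, and even for comparing the volume of the smallest ellipsoid around all points with a threshold. Unconditionally, the optimal volume can differ from that of a competing subset by a nonzero relative amount of only $2^{-2^{\Omega(d)}}$, for integer data of polynomial magnitude in dimension $d$.

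**Keywords:** Computational statistics, Löwner–John ellipsoid, completeness, straight-line programs

## 1 Introduction

A few grossly wrong observations suffice to ruin the sample mean and the sample covariance. Rousseeuw [15] proposed two remedies, both of which keep $h$ of the $N$ observations and discard the others as outliers. MCD keeps the subset whose covariance matrix has the smallest determinant. MVE keeps the subset that fits into the smallest ellipsoid, and it estimates location and scatter by the center and the shape of that ellipsoid. A survey of MVE is given in [19], and exact algorithms based on searching the subsets appear in [1, 7].

For a positive definite matrix $M$ let $E(M,t)=\{x : (x-t)^TM(x-t)\le 1\}$. We call $1/\det M$ the *size* of this ellipsoid. It is the square of the volume, measured in unit balls. The size of a point set is the infimum of the sizes of the ellipsoids containing it. As in [5], point sets may contain repetitions. Every copy is listed in the input.

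**Definition 1.1 (MVE)** *Let $\mathcal X$ consist of $N$ points of $\mathbb Q^d$, and let $N/2<h\le N$. The problem MVE asks for an $h$-element subset of minimum size. In the decision version MVEd a rational $B>0$ is also given, and one asks whether some ellipsoid of size at most $B$ contains at least $h$ of the points.*

Bernholt and Fischer [5] showed that MCD takes polynomial time in fixed dimension and is NP-complete in varying dimension. Their summary adds that MVE is NP-complete as well. It is indeed NP-hard [4]. Membership in NP is a different matter. A covariance determinant is a short rational number, whereas the size of a subset is the value of a convex program. That value can be approximated efficiently [12, 16], and exact primitives are available in the plane [9], but neither fact gives an exact comparison in varying dimension. The difficulty turns out to be captured by the following problem of Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [2].

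**Definition 1.2 (PosSLP)** *A* straight-line program *starts from $v_0=1$ and computes each further value as the sum, difference or product of two earlier ones. PosSLP asks whether the last value is positive.*

Polynomial time with a PosSLP oracle equals polynomial time with exact rational arithmetic at unit cost [2]. The problem lies in the counting hierarchy. It is at least as hard as polynomial identity testing and as comparing sums of square roots [2]. To our knowledge it has not been placed in NP, and [6] gives conditional evidence that it is intractable.

We prove that MVEd is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ if the dimension varies. This holds even for integer coordinates of polynomial magnitude and the usual coverage $h=\lfloor (N+d+1)/2\rfloor$. Hence MVEd is in NP if and only if PosSLP is.

The difference between the two estimators is plainest when there are few outliers. For $h=N-1$, MCD is solved by computing $N$ determinants. For MVE we show that naming the one outlier is PosSLP-hard, and so is computing the scatter estimate to inverse polynomial accuracy. For $h=N$ we obtain PosSLP-hardness of the threshold problem for the classical Löwner–John ellipsoid. All these results concern the exactly optimal ellipsoid. They say nothing about finding an ellipsoid of nearly optimal volume.

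The closest earlier result we know is the PosSLP-hardness of semidefinite feasibility, due to Tarasov and Vyalyi [17]. Etessami and Yannakakis [8] used PosSLP to show the hardness of approximating an exact Nash equilibrium. Our setting has two further obstacles. The only constraints available are that given points be covered. Moreover, the optimal ellipsoid must encode a computation with exponentially long numbers, while its volume must equal a short threshold known in advance.

We overcome both with a network of orthogonal maps whose output is fed back into its input. The network makes a certain quadratic expression linear, much as the duality gap is linear in self-dual linear programs [20]. Computing with the leading Taylor terms of tiny signals is an idea used by Miltzow and Schmiermann [13]. Our orthogonal matrices are block encodings, as in quantum algorithms [10].

Section 2 collects the tools, Section 3 proves the upper bound, and Section 4 contains the reduction.

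## 2 Ellipsoids and Straight-Line Programs

Write $\hat y=(y,1)$ for $y\in\mathbb R^d$. The following standard lifting removes the center, cf. [12, 18].

**Lemma 2.1** *Let $\mathcal Y$ affinely span $\mathbb R^d$. Then*
$$\max\{\det Q : Q\succ0,\ \hat y^TQ\hat y\le1 \text{ for all } y\in\mathcal Y\}=\frac{d^d}{(d+1)^{d+1}\,\mathrm{size}(\mathcal Y)} .$$
*If $\mathcal Y$ is rational of encoding length $\ell$, the eigenvalues of the maximizer lie between $2^{-\ell^{O(1)}}$ and $2^{\ell^{O(1)}}$.*

**Proof.** Completing the square gives $\hat y^TQ\hat y=(y-t)^TM'(y-t)+\theta$ with $M'\succ 0$, $\theta>0$ and $\det Q=\theta\det M'$. Feasibility means that $\theta<1$ and that $E=E(M'/(1-\theta),t)$ contains $\mathcal Y$. Thus $\det Q=\theta(1-\theta)^d/\mathrm{size}(E)$, and the best choice of $\theta$ is $1/(d+1)$.

Every feasible $Q$ satisfies $\mathrm{tr}(Q\sum\hat y\hat y^T)\le|\mathcal Y|$, and $\sum\hat y\hat y^T$ is positive definite of polynomial encoding length. This bounds the eigenvalues from above and shows that the maximum is attained. A matrix $2^{-\ell^{O(1)}}I$ is feasible. This bounds the determinant of the maximizer, and hence its eigenvalues, from below. □

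Let $\mathcal L$ be an affine space of symmetric matrices. We apply Newton's method to $-\log\det Q$ on $\mathcal L$. The *decrement* $\lambda(Q)$ is the length of the Newton step in the norm $\|H\|_Q=\|Q^{-1/2}HQ^{-1/2}\|_F$. Both the step and $\lambda(Q)^2$ are computable with polynomially many rational operations. We need two known results.

**Lemma 2.2 ([14, Theorems 4.1.11–4.1.14])** *Let $Q\in\mathcal L$ be positive definite with $\lambda=\lambda(Q)<1$. Then $\det$ has a unique maximizer $Q_{\mathcal L}$ among the positive definite matrices of $\mathcal L$, and $\|Q-Q_{\mathcal L}\|_Q\le\lambda/(1-\lambda)$. The next Newton iterate is positive definite and has decrement at most $(\lambda/(1-\lambda))^2$.*

**Lemma 2.3 ([3])** *Consider a system of integer polynomial equations in which the number of equations, the number of unknowns, the degrees and the lengths of the coefficients are at most $\ell$. If it has a real solution, it has one of norm at most $2^{2^{\ell^{O(1)}}}$.*

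Our reduction starts from the problem ∃PosSLP. An instance is a straight-line program with $v_0=1$, inputs $v_1,\dots,v_k$, instructions computing $v_{k+1},\dots,v_{k+D}$, and some values marked as outputs. An input $\xi\in\{0,1\}^k$ is *satisfying* if it makes all outputs positive. The question is whether a satisfying input exists. Replacing each output $v$ by $2v-1$, we may assume that outputs are never zero.

**Lemma 2.4** *∃PosSLP is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ under polynomial-time many-one reductions.*

**Proof.** Membership is clear. For hardness, let the input bits describe a computation of the oracle machine, including its queries and their alleged answers. A Boolean circuit checks that the computation is valid and accepting, given those answers. We simulate the circuit by $\neg a=1-a$ and $a\wedge b=ab$, and mark its result as an output.

By padding we may fix the number of queries and their lengths. For each query, a Boolean circuit computes bits $\sigma_{i,a,b,\circ}$ indicating that its $i$-th instruction applies the operation $\circ$ to its values number $a$ and $b$. The recursion $z_0=1$, $z_i=\sum_{a,b<i,\,\circ}\sigma_{i,a,b,\circ}\,(z_a\circ z_b)$ evaluates the query. If $z$ is the result and $e\in\{0,1\}$ is the alleged answer, we add the output $(2e-1)(2z-1)$. It is positive exactly when the answer is correct. □

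## 3 An Algorithm with a PosSLP Oracle

Let an instance of MVEd of length $\ell$ be given. The algorithm guesses an $h$-element subset $\mathcal Y$. If $\mathcal Y$ lies in a hyperplane, it fits into arbitrarily small ellipsoids, and we accept. Otherwise, by Lemma 2.1, we must certify that some feasible $Q$ has
$$\det Q\ge B':=\frac{d^d}{(d+1)^{d+1}B}.$$

We guess a subset $\mathcal J\subseteq\mathcal Y$ and put $\mathcal L=\{Q:\hat y^TQ\hat y=1\text{ for }y\in\mathcal J\}$. We also guess a positive definite rational $Q_0\in\mathcal L$ of polynomial length, and check that $\lambda(Q_0)\le1/4$. Then $Q_{\mathcal L}$ exists. We accept if all the numbers
$$\det Q_{\mathcal L}-B' \qquad\text{and}\qquad 1-\hat y^TQ_{\mathcal L}\,\hat y\quad(y\in\mathcal Y) \tag{1}$$
are nonnegative. Acceptance is then correct.

Conversely, suppose that $\mathrm{size}(\mathcal Y)\le B$. Let $Q^*$ be the maximizer of Lemma 2.1 and let $\mathcal J$ be its set of tight constraints. Then $Q^*$ is a local maximizer on $\mathcal L$, so $Q^*=Q_{\mathcal L}$ by concavity of $\log\det$. The gradient along $\mathcal L$ vanishes at $Q^*$. By the eigenvalue bounds, rounding the coordinates of $Q^*$ in a rational parametrization of $\mathcal L$ to polynomially many bits gives a suitable $Q_0$.

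It remains to find the sign of a number $\phi$ in (1). The matrix $Q_{\mathcal L}$ is characterized by the equations
$$Q\in\mathcal L,\qquad Q=GG^T,\qquad QR=I,\qquad \mathrm{tr}(RH)=0 .$$
Here $G$ and $R$ are unknown matrices, $G$ is triangular, and $H$ runs through a basis of the directions of $\mathcal L$. Note that $\det Q=\prod_i G_{ii}^2$. We add the equation $\zeta\phi=1$ with a new unknown $\zeta$. Lemma 2.3 shows that either $\phi=0$ or $|\phi|\ge\varepsilon$, where $\varepsilon=2^{-2^{\ell^{O(1)}}}$ can be computed by repeated squaring.

By Lemma 2.2, the Newton iterates $Q_i$ satisfy $2\lambda(Q_i)\le2^{-2^i}$. Since $Q_{i+1}\preceq(1+\lambda(Q_i))Q_i$, we have $Q_i\preceq2Q_0$. Therefore
$$\|Q_i-Q_{\mathcal L}\|_F\le2\|Q_0\|\,2^{-2^i}.$$
After polynomially many steps we know $\phi$ to within $\varepsilon/3$. A comparison with $-\varepsilon/2$ then decides whether $\phi\ge0$. We store numerators and denominators as straight-line programs and leave all comparisons to the oracle. We have proved:

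**Theorem 3.1** *MVEd belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$.*

## 4 The Hardness Result

The reduction computes with the function
$$g(\alpha)=\sqrt{1+\alpha^2}-1=\frac{\alpha^2}{1+\sqrt{1+\alpha^2}} .$$
Its link to volumes is that two positive numbers $1+\beta+\alpha$ and $1+\beta-\alpha$ have product 1 exactly when $\beta=g(\alpha)$. We apply $g$ to vectors coordinatewise.

**Definition 4.1 (Network)** *A* network *of width $w$ and depth $L$ consists of orthogonal matrices $O_1,\dots,O_L$ of order $w$. Their coordinates $0,\dots,w-1$ are called* wires. *Its* run *on $p\in\mathbb R^w$ is given by*
$$\beta^0=p,\qquad \alpha^l=O_l\beta^{l-1},\qquad\beta^l=g(\alpha^l)\qquad(1\le l\le L).$$
*Fix $k<w$ and $\eta>0$. Let $s_j=\eta$ for $0\le j\le k$, and $s_j=0$ otherwise. For $\xi\in\{0,1\}^k$ let $\chi_j=2\xi_j-1$ for $1\le j\le k$, and $\chi_j=1$ otherwise. A* $\xi$-state *is a run with $\|p\|\le1/2$ and*
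$$p_j=\chi_j\,(s_j+\beta^L_j)\qquad\text{for all }j .$$

The next lemma is proved in Section 4.1.

**Lemma 4.2 (Simulation Lemma)** *Let an instance of ∃PosSLP be given, and let $r$ be the least power of 4 with $r\ge2(k+D+1)$. Let $T\ge r$ exceed a suitable absolute constant. In time polynomial in $T$ one can construct a network of width $O(r^3)$ and depth $3T$ whose entries are multiples of $1/(16r)$. For each output $v_o$ one also obtains a* readout *$F_o$, which is the difference of two coordinates of $\beta^{T+D}$. For $2^{-T}\le\eta\le1/T$ and every $\xi$ the following hold.*

*(a) A $\xi$-state exists.*

*(b) In every $\xi$-state, each $F_o$ is nonzero and has the sign of $v_o$ on input $\xi$.*

We now state the main theorem. Its parameters are listed in Table 1 of the appendix.

**Theorem 4.3** *If the dimension varies, MVEd is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ under polynomial-time many-one reductions, even for $h=\lfloor(N+d+1)/2\rfloor$. For $h=N$ it is PosSLP-hard. Both statements hold for integer coordinates bounded by a polynomial in $N$.*

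**Proof.** By Theorem 3.1 and Lemma 2.4 it suffices to reduce ∃PosSLP to MVEd. Take the network of Lemma 4.2 and put
$$n=2wL,\qquad d=4n,\qquad\eta=n^{-c}.$$
The integer $c$ is an absolute constant, chosen large enough for Sections 4.4 and 4.5. Since $n=O(T^4)$, the conditions on $\eta$ hold if $T$ is the maximum of $r$ and a large constant.

*Variables.* For every node $\nu=(l,j)$, with $1\le l\le L$ and $0\le j<w$, we introduce two variables $m_\nu^+$ and $m_\nu^-$. We also write $m_1,\dots,m_n$ for these variables. Define the affine expressions
$$\alpha^l_j=\frac{m_\nu^+-m_\nu^-}2,\qquad \beta^l_j=\frac{m_\nu^++m_\nu^-}2-1,\qquad p=O_1^T\alpha^1,\qquad u=s+\beta^L .$$
The *permanent conditions* are:

- (L1) $\alpha^l=O_l\beta^{l-1}$ for $2\le l\le L$.
- (L2) $p_j=u_j$ for $j\notin\{1,\dots,k\}$.
- (L3) $-u_j\le p_j\le u_j$ and $u_j\ge\eta$ for $1\le j\le k$.
- (L4) $F_o\ge0$ for every output.

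For each $j\in\{1,\dots,k\}$ there are also two *switch conditions*, $p_j\ge u_j$ and $-p_j\ge u_j$.

Put $\Phi=2\sum_{l,j}\beta^l_j-2s^T\beta^L-\|s\|^2$. We have $m_\nu^+m_\nu^-=(1+\beta^l_j)^2-(\alpha^l_j)^2$, and the $O_l$ preserve norms. This gives the identity
$$\sum_\nu(m_\nu^+m_\nu^--1)=\Phi+\sum_{l=2}^L\big(\|O_l\beta^{l-1}\|^2-\|\alpha^l\|^2\big)+\big(\|u\|^2-\|p\|^2\big). \tag{2}$$
If the permanent conditions and one switch condition from each pair hold, only the affine term $\Phi$ remains on the right.

Let $\omega_i=1-\eta$ for the variables of the nodes $(L,0),\dots,(L,k)$, and $\omega_i=1$ for the others. Let $\Omega=\sum_i\omega_i+(k+1)\eta^2$. Then $n/2\le\Omega\le n$ and $\Phi=\sum_i\omega_im_i-\Omega$. With
$$\mu_i=\frac{n\omega_i}{\Omega}\,m_i\qquad\text{and}\qquad\Delta=n-\sum_i\mu_i$$
we obtain
$$\Phi=-\frac\Omega n\,\Delta . \tag{3}$$
We split every equation into two inequalities. Each condition then reads $f\le0$, where $f=a_0+\sum_ia_i\mu_i$ with $|a_i|\le1$ and $|a_0|\le n$.

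*Points.* Divide $x\in\mathbb R^d$ into $n$ blocks $x^{(i)}\in\mathbb R^4$. The data set contains three types of points.

- *Frame points* (f-points). There are $O(n^3)$ of them, and all their blocks are unit vectors. They are defined in Section 4.3.
- *Linear points* (l-points), one for each permanent inequality.
- *Switch points* (s-points), one for each of the $2k$ switch conditions.

The point $x$ belonging to the inequality $f\le0$ is chosen so that $\|x^{(i)}\|^2=1+(a_i+a_0/n)/2$ for all $i$. These numbers lie in $[0,2]$, and
$$\sum_i\mu_i\|x^{(i)}\|^2=n+\frac f2-\Big(1+\frac{a_0}{2n}\Big)\Delta . \tag{4}$$
All prescribed squared norms have a common even denominator $\Gamma=n^{O(1)}$. By Lagrange's four-square theorem, exhaustive search finds suitable blocks in $\Gamma^{-1}\mathbb Z^4$ in polynomial time.

We include every f-point and l-point $k+d+1$ times, and every s-point once. If $N$ is the total number of points, we set
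$$h=N-k,\qquad B=\prod_{i=1}^n(\Omega/\omega_i)^4 .$$

Section 4.2 shows that a satisfying input gives an ellipsoid of size $B$ containing $h$ points. Sections 4.3 and 4.4 show that any ellipsoid of size at most $B$ containing $h$ points gives a satisfying input. The case $k=0$ is PosSLP, and there $h=N$. Section 4.5 adjusts the coverage. Finally, multiplying the points by $\Gamma$ and the threshold by $\Gamma^{2d}$ makes the coordinates integers of polynomial magnitude. □

From now on we write ellipsoids as $\{x:q(x)\le n\}$, where $q(x)=(x-t)^TM(x-t)$. The size of such an ellipsoid is $n^d/\det M$.

### 4.1 Simulating a Program by a Network

We first embed integer matrices into orthogonal ones.

**Claim 4.4** *Let $A$ be an integer matrix of order $r$ with entries of absolute value at most 8. Then $A/(8r)$ is a principal submatrix of an orthogonal matrix of order $16r^2$ whose entries are multiples of $1/(16r)$.*

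**Proof.** Write $2A_{ij}=\sum_{b=1}^{16}\epsilon_{ijb}$ with $\epsilon_{ijb}=\pm1$. Index the basis vectors by triples $(j,i,b)$. Let $H$ act on the last two indices as the Sylvester–Hadamard matrix of order $16r$, divided by the integer $\sqrt{16r}$. The first row and column of that matrix are positive. Let $S$ be the signed permutation $(j,i,b)\mapsto\epsilon_{ijb}\,(i,j,b)$. The entry of $HSH$ in row $(i,1,1)$ and column $(j,1,1)$ is $\sum_b\epsilon_{ijb}/(16r)=A_{ij}/(8r)$. □

**Proof of Lemma 4.2.** We keep the values of the program in a vector $v$ of $r/2$ registers. Registers not yet written hold 0. Since $v_0=1$, each instruction has the form $v\mapsto v'=(Uv)\circ(Vv)$, where $\circ$ is the coordinatewise product. The register being written receives $v_av_b$ or $v_0(v_a\pm v_b)$, and every other register $j$ receives $v_0v_j$.

Say that $z=(z^+,z^-)\in\mathbb R^r$ *represents* $z^+-z^-$. For the $i$-th instruction define
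$$A_iz=\big((U+V)(z^+-z^-),\ (U-V)(z^+-z^-)\big).$$
The entries of $A_i$ are integers of absolute value at most 3. If $z$ represents $\kappa v$, then $(A_iz)\circ(A_iz)$ represents $4\kappa^2v'$. Also define $(A_0z)_j=z_0+z_j$ for $0\le j\le k$, and $(A_0z)_j=0$ otherwise.

The first $r$ wires are the *working wires*. Layer 1 applies the matrix of Claim 4.4 for $A_0$, and layer $T+i$ applies the one for $A_i$. Each of these layers acts on the working wires and on $16r^2-r$ wires reserved for it, and fixes all other wires. In the remaining layers $O_l=I$. The readout $F_o$ is $z_o^+-z_o^-$, where $z$ is the working part of $\beta^{T+D}$.

The function $g$ is holomorphic on a neighbourhood of the complex disc $|\alpha|\le1/2$, and on this disc $|g(\alpha)|\le|\alpha|^2$. For real $\alpha$ in the disc we also have $g(\alpha)\ge\alpha^2/3$. Hence every run with $\|p\|\le1/2$ satisfies
$$\|\beta^l\|\le2^{-2^l}. \tag{5}$$
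Since $\|s\|\le1/4$, the map $p\mapsto\chi\circ(s+\beta^L)$ sends the ball of radius $1/2$ into itself. Brouwer's fixed point theorem gives (a).

For (b), consider first the *ideal run* on $p=\chi\circ s$. In this run the reserved wires carry 0 until they are used. After $T$ layers the working wires carry $\tau\cdot(1,\xi,0,\dots,0)$, where $\tau$ arises from $\eta/(4r)$ by $T$ applications of $g$. Thus
$$(\eta/12r)^{2^T}\le\tau\le2^{-2^T}. \tag{6}$$
The next $D$ layers map the working vector by $z\mapsto g(A_iz/(8r))$.

Regard $\tau$ as a complex variable with $|\tau|\le1/r$. The initial working vector has norm at most $1/2$, and these maps do not increase the norm. So $F_o(\tau)$ is holomorphic and bounded by 1.

As $g(\alpha)=\alpha^2/2+O(\alpha^4)$, induction shows that the working vector after $i$ instructions is $\tau^{2^i}z_i+O(\tau^{2^i+1})$. Here $z_i$ represents $\kappa_i$ times the register contents, with $\kappa_0=1$ and $\kappa_{i+1}=\kappa_i^2/(32r^2)$. Put $K=2^D$, so that $\ka_D\ge(32r^2)^{-K}$. For $0<\tau\le1/(2r)$, Cauchy's estimates give
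$$|F_o(\tau)-\kappa_Dv_o\tau^K|\le2(r\tau)^{K+1}.$$

We have $K\le2^{T/2}$ and $r\le T$. For large $T$, the upper bound in (6) therefore makes the right side at most $\kappa_D\tau^K/2$. Since $v_o$ is a nonzero integer, $F_o$ has its sign in the ideal run. The lower bound in (6) and $\eta\ge2^{-T}$ give
$$|F_o|\ge\kappa_D\tau^K/2\ge2^{-2^{2T}}.$$

By (5), the input of a $\xi$-state is within $2^{-2^{3T}}$ of the ideal input. Every layer is 1-Lipschitz on real vectors. So the readouts of the two runs differ by at most $2\cdot2^{-2^{3T}}$, which does not change their signs. □

### 4.2 A Satisfying Input Gives a Small Ellipsoid

Let $\xi$ be satisfying and take a $\xi$-state. Set $m_\nu^\pm=1+\beta^l_j\pm\alpha^l_j$. These numbers are positive and $m_\nu^+m_\nu^-=1$. Conditions (L1)–(L3) and one switch condition from each pair hold by Definition 4.1. Condition (L4) holds by Lemma 4.2.

Now (2) gives $\Phi=0$, so $\Delta=0$ by (3). Choose
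$$t=0,\qquad M=\mathrm{diag}(\mu_1I_4,\dots,\mu_nI_4).$$
Every f-point has $q=\sum\mu_i=n$. By (4), the ellipsoid also contains all l-points and $k$ of the s-points, hence $h$ points in total. Since $\prod m_i=1$, its size is $n^d/\prod\mu_i^4=B$.

### 4.3 The f-Points Fix the Shape

Consider the following list of 32 unit vectors in $\mathbb R^4$: the sixteen vectors $(\pm\frac12,\pm\frac12,\pm\frac12,\pm\frac12)$, and two copies of each of the eight signed coordinate vectors. The list has mean 0 and second moment matrix $I_4/4$. Identify it arbitrarily with the field $\mathbb F_{32}$. A word in $\mathbb F_{32}^n$ then describes a point of $\mathbb R^d$, block by block.

Choose pairwise linearly independent vectors $\gamma_1,\dots,\gamma_n\in\mathbb F_{32}^e$, where $32^e=O(n)$. The f-points are the words
$$(\langle a,\gamma_i\rangle+\rho_i)_{1\le i\le n},$$
where $a$ runs through $\mathbb F_{32}^e$ and $\rho$ runs through the words with at most two nonzero entries. This list has $O(n^3)$ members and two properties.

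- (F1) Any two blocks of a uniformly random member are independent and uniform.
- (F2) The list contains every word with at most two nonzero entries.

**Lemma 4.5** *Let $\{q\le n\}$ contain all f-points. Let $\mu_i$ be the mean of the four diagonal entries of $M$ in block $i$, and let $\Delta=n-\sum\mu_i$. Then*
$$0\le t^TMt\le\Delta\qquad\text{and}\qquad\det M\le\prod_i\mu_i^4 .$$
*All entries of $M-\mathrm{diag}(\mu_1I_4,\dots,\mu_nI_4)$ are $O(n^3\Delta)$. Every $x$ whose blocks satisfy $\|x^{(i)}\|^2\le2$ has*
$$\Big|q(x)-\sum_i\mu_i\|x^{(i)}\|^2\Big|=O(n^5\Delta). \tag{7}$$
*The implied constants are absolute.*

**Proof.** By (F1), the mean of $q$ over the f-points is $\sum\mu_i+t^TMt$. This is at most $n$, which proves the first assertion. The second follows from Hadamard's inequality and the inequality of the arithmetic and geometric means.

On the f-points, $n-q$ is nonnegative with mean at most $\Delta$. So $q$ varies there by at most $\delta=O(n^3\Delta)$. Write $q(x)=x^TMx+b^Tx+t^TMt$.

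Let $j$ and $j'$ be coordinates in different blocks. By (F2) we may put the coordinate vectors $\pm\mathbf e_j$ and $\pm\mathbf e_{j'}$ into these blocks and keep the other blocks fixed. The alternating sum of the four values of $q$ is $8M_{jj'}$. Hence $M_{jj'}=O(\delta)$.

Now vary a single block $y=x^{(i)}$. As a function of $y$,
$$q=y^TM^{(i)}y+\tilde b^Ty+\text{const},$$
where $M^{(i)}$ is the diagonal block of $M$ and $\tilde b=b^{(i)}+O(n\delta)$. The values at the signed coordinate vectors show that $\tilde b=O(\delta)$ and that the diagonal entries of $M^{(i)}$ differ by $O(\delta)$. For $j\ne j'$, the mean of $q\cdot\mathrm{sign}(y_jy_{j'})$ over the other sixteen vectors is $M^{(i)}_{jj'}/2$. So this entry is $O(\delta)$ too.

This proves the assertion on the entries of $M$, and shows that the entries of $b$ are $O(n\delta)$. The left side of (7) is thus $O(n^2\delta)+\Delta$. □

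### 4.4 A Small Ellipsoid Is a State

**Lemma 4.6** *Let $\{q\le n\}$ have size at most $B$ and contain at least $h$ points. Then $t=0$ and $M=\mathrm{diag}(\mu_1I_4,\dots,\mu_nI_4)$. The corresponding values $p,\alpha^l,\beta^l$ form a $\xi$-state for a satisfying input $\xi$. The ellipsoid contains exactly those s-points whose conditions hold in this state.*

**Proof.** At most $k$ points are missed, so all f-points and l-points are covered. Define $\mu_i$ as in Lemma 4.5. Derive $m_i$ and the other expressions from it as in the proof of Theorem 4.3. The bound on the size and $\det M\le\prod\mu_i^4$ give
$$\prod_im_i\ge1 . \tag{8}$$

*Step 1: all deviations are small.* Put $y_i=m_i-1$. Since $\sum\mu_i\le n$, we have $0<m_i\le2n$. Taylor's formula then gives $\log m_i\le y_i-y_i^2/(8n^2)$, and (8) implies $\|y\|^2/(8n^2)\le\sum y_i$.

On the other hand, $\Phi=\sum\omega_iy_i-(k+1)\eta^2$, and $\Phi\le-\Delta/2$ by (3). Consequently
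$$\frac\Delta2+\frac{\|y\|^2}{8n^2}\le\eta\sqrt n\,\|y\|+n\eta^2\le\frac{\|y\|^2}{16n^2}+5n^3\eta^2 ,$$
and so
$$\Delta\le10n^3\eta^2,\qquad\|y\|\le9n^3\eta . \tag{9}$$
This step uses only the size bound and the f-points.

By (4), (7) and (9) there is a bound $P=n^{O(1)}$, independent of $c$, such that:

- $f\le P\Delta$ for every inequality $f\le0$ whose point is covered;
- $\Delta\le P\eta^2$;
- all vectors $\alpha^l,\beta^l,p,u$ have norm at most $P\eta$.

We choose $c$ so large that $\eta\le1/(4nP^2)$.

*Step 2: every switch takes one position.* Suppose that both s-points of index $j$ are covered. Then $u_j\pm p_j\le P\Delta$, so $u_j\le P\Delta$. Condition (L3) gives $\eta-u_j\le P\Delta$. Together,
$$\eta\le2P\Delta\le2P^2\eta^2<\eta,$$
a contradiction. So at least one point of each of the $k$ pairs is missed, and by counting exactly one. The covered points define signs $\chi_j$ and thereby an input $\xi$. With (L2) and (L3) we get $|p_j-\chi_ju_j|\le P\Delta$ for all wires $j$.

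*Step 3: all conditions hold exactly.* Apart from $\Phi$, the right side of (2) is a sum of $wL=n/2$ terms $a^2-b^2$. Each has $|a-b|\le P\Delta$ and $|a+b|\le2P\eta$. Their sum is therefore at most $nP^2\eta\Delta\le\Delta/4$. Using (8) we find
$$0\le\sum_\nu\log(m_\nu^+m_\nu^-)\le\sum_\nu(m_\nu^+m_\nu^--1)\le-\frac\Delta2+\frac\Delta4 .$$
Since $\Delta\ge0$, we conclude that $\Delta=0$ and that $m_\nu^+m_\nu^-=1$ for every node.

Lemma 4.5 now gives the asserted form of $t$ and $M$. We have $\beta^l=g(\alpha^l)$ for all $l$, and every condition whose point is covered holds exactly. Also $\|p\|\le P\eta\le1/2$. So the values form a $\xi$-state. By (L4) and Lemma 4.2(b), the input $\xi$ is satisfying. □

### 4.5 The Usual Coverage

We keep $h=N-k$ and add $N'=N-2k-d-1$ *remote points*. Then $h=\lfloor(N+N'+d+1)/2\rfloor$, as required. Take a prime $\pi$ with $N'<\pi\le2N'$. The remote points are
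$$d^2\cdot(i\bmod\pi,\ i^2\bmod\pi,\ \dots,\ i^d\bmod\pi),\qquad1\le i\le N' .$$
By Vandermonde's determinant modulo $\pi$, any $d+1$ of them span a simplex of volume at least $d^{2d}/d!\ge d^d$.

Let $E$ have size at most $B$ and contain $h$ points of the enlarged set. Since $B\le(2n)^d$, its volume is at most $2^d\sqrt B\le(2d)^{d/2}<d^d$. So $E$ contains at most $d$ remote points and misses at most $k+d$ of the original points. In view of the multiplicities, it contains every f-point.

Hence Lemma 4.5 and (9) apply. For large $c$ they give $M\succeq I/2$ and $t^TMt\le1$. Then $E$ lies within distance $\sqrt{2n}+\sqrt2<d^2$ of the origin and contains no remote point at all. It thus contains $h$ original points, and the answer is unchanged. This completes the proof of Theorem 4.3.

### 4.6 Consequences

**Corollary 4.7** *MVEd is in NP if and only if PosSLP is in NP. In that case, either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic circuits of polynomial size.*

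**Proof.** One direction follows from Theorem 4.3. For the other, an integer $v$ is nonpositive exactly when $1-v$ is positive. So $\mathrm{PosSLP}\in\mathrm{NP}$ implies that both oracle answers have certificates, and $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$.

Identity testing for arithmetic circuits over $\mathbb Z$ reduces to testing whether a straight-line program computes $v=0$ [2], that is, whether $1-v^2>0$. Kabanets and Impagliazzo [11] proved that the stated alternative holds if identity testing is in NP. □

In particular, MVEd has no polynomial-time many-one reduction to the decision version of MCD, or to integer linear programming, unless $\mathrm{PosSLP}\in\mathrm{NP}$. The next result shows that the difficulty lies in the estimate itself and does not depend on a threshold.

**Corollary 4.8** *Let the dimension vary, let $h=N-1$, and let the coordinates be integers of polynomial magnitude.*

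*(a) It is PosSLP-hard to find the point omitted by MVE.*

*(b) For some absolute constant $c'$, it is PosSLP-hard to compute the diagonal of the matrix of an optimal ellipsoid, or of its inverse, with relative error $N^{-c'}$.*

*(c) For infinitely many $d$ there is such a data set with $N=d^{O(1)}$ in which a nonoptimal $h$-element subset has at most $1+2^{-2^{\Omega(d)}}$ times the optimal size.*

**Proof.** Given a program computing $v$, add one input $\xi$ and take the output $(2\xi-1)(2v-1)$. Exactly one input is satisfying, and it is $\xi=1$ if and only if $v>0$. Apply the reduction without remote points. Then $h=N-1$. By Section 4.2 the optimal size is at most $B$, so Lemma 4.6 applies to every optimal ellipsoid. The omitted s-point reveals $\xi$, which proves (a).

The matrix of an optimal ellipsoid is diagonal. Its entries determine $p_1$ through an affine function with bounded coefficients in the $\mu_i$. We have $|p_1|\ge\eta=n^{-c}$ and $N\ge n$, and the sign of $p_1$ reveals $\xi$. This proves (b).

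For (c), fix the program and let $T$ grow. The width stays constant, so $d=\Theta(T)$. Take a state for the nonsatisfying input and form $M$ as in Section 4.2. This ellipsoid has size $B$, and (L4) is the only permanent condition violated. By (5) the violation is at most $2\cdot2^{-2^T}$. By (4), the enlarged ellipsoid $\{q\le n+2^{-2^T}\}$ contains all points but one s-point. This subset therefore has size at most $B(1+2^{-2^T}/n)^{4n}$. Lemma 4.6 shows that its size exceeds $B$, and that the optimal size equals $B$. □

## 5 Summary

We have shown that the exact decision problem for the MVE-estimator in varying dimension is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. Unless PosSLP is in NP, it lies outside NP and is strictly harder than the corresponding problem for MCD. We have not refuted the remark in [5] that MVE is NP-complete. We have shown that it is equivalent to $\mathrm{PosSLP}\in\mathrm{NP}$.

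The case without outliers is a statement about convex optimization. For a point set $\mathcal Y$, the largest determinant of a weighted covariance matrix equals $\mathrm{size}(\mathcal Y)/d^d$ [18]. Hence comparing the value of a D-optimal design measure with a rational threshold is PosSLP-hard as well.

Our instances contain repeated points, and many of their points lie on the boundary of the optimal ellipsoid. Whether the completeness result holds for data in the general quadric position assumed by the algorithm of [5] remains open.

## A Appendix

| Symbol | Meaning |
|---|---|
| $k$, $D$ | numbers of inputs and of instructions of the program |
| $r$ | number of working wires, the least power of 4 with $r\ge2(k+D+1)$ |
| $T$ | number of layers before the simulation starts, $T\ge r$ |
| $w$, $L$ | width and depth of the network, $w=O(r^3)$ and $L=3T$ |
| $n$, $d$ | number of variables and dimension, $n=2wL$ and $d=4n$ |
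| $\eta$ | strength of the input signal, $\eta=n^{-c}$ |
| $h$ | number of points to be covered, $h=N-k$ before remote points are added |
| $B$ | threshold before scaling, $B=\prod_i(\Omega/\omega_i)^4$ |

Table 1: Parameters of the reduction.
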